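\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\alpha^*}
\newcommand{\alg}{\widetilde{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Unbiased Crowd Sensing when Two Agents Can Take Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drivers who sell sensor data to a budget-limited crowdsourcer can collude without exchanging money, by taking turns or tossing a coin. Xu et al.\ (2018) proposed to fight collusion with a deliberate bias among the agents. We ask whether bias is necessary, for $M$ risk-neutral agents who can each perform $N$ tasks at a private real-valued cost. We prove that if a symmetric mechanism offers no gain to any single agent, nor to any \emph{pair} with a coin, then it pays $M$ identical agents the information rent of a monopolist. When all costs are equal, the best fraction of the affordable data that such a mechanism can guarantee is therefore exactly $1/H_{MN}\approx 1/\ln(MN)$. A biased mechanism guarantees $1-1/M$ and resists coin-tossing coalitions of every size. For unequal costs in large markets, a bias drawn publicly before coalitions form guarantees nearly $1-1/e$, the optimum without collusion. A deterministic bias resists pairs and guarantees nearly $1/2$ once the budget affords many more than $N\log M$ tasks.
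\end{abstract}

\section{Introduction}

In vehicular crowd sensing, a crowdsourcer spends a fixed budget on measurements taken by drivers (agents), each of whom has a private threshold price. Drivers talk to each other, so the payment rule has to withstand collusion. \citet{xu} addressed this with a mechanism that deliberately favors agents with smaller indices, so that a cartel contains someone who would rather compete. They single out this bias as a key idea of their design. Bias has an evident drawback, however: two drivers who bid alike are treated differently. It is natural to ask whether the crowdsourcer could do without it, perhaps by using lotteries.

We study this question for cartels that exchange no money but can rotate their bids. Rotation is powerful. Run the mechanism of \citet{xu} for one round with budget $B$ and two agents of threshold $T\in(B/2,B)$. Under honest bidding, agent 1 is hired at price $T$. Suppose instead that a coin selects one agent to bid $B$ while the other bids more. If it selects agent 1 with probability strictly between $T/B$ and $1$, both agents gain. Agents who meet repeatedly can replace the coin by a schedule.

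Past work leaves the question open. Without collusion, budget feasible mechanisms obtain a constant fraction of the optimum from single-task sellers \citep{singer}, and the best fraction in large markets is $1-1/e$ \citep{agn}. Clock auctions add protection against deterministic joint deviations \citep{clock}. If side payments are possible, even pairs essentially force posted prices, with or without bias \citep{schummer,gh}. Cartels without side payments were analyzed by \citet{mm}, and \citet{cck} designed Bayesian single-item auctions against them that include sequential negotiation. Closest to our work are two papers on procurement. \citet{hagen} characterizes anonymous mechanisms that use a uniform price and are group strategy-proof. \citet{cc} show that a single seller with $n$ units forces a loss of a factor $H_n=1+\frac12+\dots+\frac1n$. Their argument applies directly to a symmetric mechanism that must resist the coalition of \emph{all} agents. It says nothing about small coalitions, which face competition from everybody else.

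In this paper, we show that coalitions of two already force the entire loss. Our model takes the threshold to be a true cost, and requires honesty to be exactly optimal at every real threshold profile. We prove that in every unbiased mechanism that resists rotation by pairs, identical agents obey the payment identity of a single seller. The mechanism may be randomized, and need not be continuous or even measurable. This determines the best unbiased guarantee for homogeneous thresholds exactly. We then give biased mechanisms that avoid the logarithmic loss, for homogeneous thresholds and for heterogeneous thresholds in large markets.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} describes the mechanisms and states the results, and Section~\ref{sec:disc} discusses their limits. The theorems are proved in the appendices.

\section{Problem formulation}
\label{sec:problem}

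There are $M\ge2$ agents, $N\ge1$ rounds and a budget $B>0$. Agent $m$ can perform one task per round and has a threshold $T_m^*\in[0,\infty)$. The agents may know each other's thresholds, but the crowdsourcer does not. A profile of thresholds is \emph{homogeneous} if all its entries are equal.

A mechanism maps bids $b\in[0,\infty)^M$ to an expected number of tasks $x_m(b)\in[0,N]$ and an expected payment $p_m(b)$ for each agent, subject to
\begin{equation}
\sum_{m=1}^M p_m(b)\le B\qquad\text{and}\qquad p_m(b)\ge b_m\,x_m(b).
\label{eq:feas}
\end{equation}
Our negative results need these constraints only in expectation. The mechanisms in our theorems satisfy them in every realization. A protocol with fresh bids in each round reduces to this form if the bid $b_m$ stands for ``behave throughout like an honest agent with threshold $b_m$''. The reduction only removes deviations, so the negative results cover such protocols.

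\begin{definition}[Unbiased mechanism]
A mechanism is unbiased if permuting the bids permutes the pairs $(x_m,p_m)$ in the same way.
\end{definition}

\subsection{Objective of the crowdsourcer}

Let $\opt$ be the largest number of tasks that the budget buys when each task is paid at its threshold. Let $\alg=\sum_m x_m(T^*)$ be the number that the mechanism collects under honest bidding. The \emph{regret} is $\opt-\alg$. The \emph{guarantee} of a mechanism on a class of profiles is the infimum of $\alg/\opt$ over the profiles of the class with $\opt\ge1$.

\subsection{Objective of agents}

Agent $m$ maximizes the expected utility $p_m(b)-T_m^*x_m(b)$. This is the usual objective in budget feasible mechanism design. It differs from the main model of \citet{xu}, where agents maximize remuneration and count their tasks only to break ties. Subtracting costs is a variant mentioned in their second footnote.

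\subsection{Equilibrium of agents who take turns}

\begin{definition}[Rotation-proofness]
A mechanism is $g$-rotation-proof if at no threshold profile does a nonempty set of at most $g$ agents have a finite lottery over its joint bids that makes every member strictly better off than honest bidding does, the other agents bidding honestly. It is rotation-proof if this holds for $g=M$.
\end{definition}

The case $g=1$ is ordinary truthfulness. The definition differs from the perfect cooperative equilibrium \citep{rh} used by \citet{xu}, and our results neither imply nor contradict theirs.

Where we say so, the crowdsourcer may begin with a \emph{public draw} among finitely many mechanisms. The thresholds are fixed before the draw and coalitions form after it. In that case $\alg$ is averaged over the draw, while ``unbiased'' and ``rotation-proof'' must hold for every mechanism that can be drawn.

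\section{Main results}
\label{sec:main}

We first describe our biased mechanisms, and then compare them with the best unbiased ones.

\subsection{Reference mechanisms}

The idea is to give each agent $m$ a public set $\Gamma_m$ of other agents, its \emph{references}, and to compute its offer from their bids alone. A cartel has nothing to give to a member whose references all lie outside it. Such a member plays the role of the disadvantaged agent of \citet{xu}. Algorithm~\ref{alg} gives the template.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{budget $B$, number of rounds $N$, reference sets $\Gamma_1,\dots,\Gamma_M$, a pricing rule}
announce the reference sets and collect the bids $b_1,\dots,b_M$\;
$B_{\rm left}\gets B$\;
\For{$m\gets1$ \KwTo $M$}{
compute a price $P_m$ and a number of rounds $n_m\le N$ that depend on no bids outside $\Gamma_m$\;
\If{$b_m<P_m$, or $b_m=P_m$ and the rule resolves the tie in favor of $m$}{
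hire $m$ for $n_m$ rounds at price $P_m$, and set $B_{\rm left}\gets B_{\rm left}-n_mP_m$\;}
}
\caption{Reference mechanism}
\label{alg}
\end{algorithm}

\begin{lemma}
\label{lem:ref}
Draw an arc $j\to m$ whenever $j\in\Gamma_m$. If this graph has no directed cycle of length at most $g$, the reference mechanism is $g$-rotation-proof.
\end{lemma}
\begin{proof}
A set of at most $g$ agents induces an acyclic graph, so some member has no reference in the set. The set cannot change this member's offer, and honest bidding is a best reply to the offer.
\end{proof}

We use three pricing rules. In the first two the graph is acyclic, and ties favor the agent. The last two take a parameter $\eps\in(0,1/4]$.

\paragraph{Leader rule.} Let $\Gamma_m=\{1,\dots,m-1\}$. Set $P_1=B/(MN)$ and $P_m=\max(b_1,B/(MN))$ for $m\ge2$. Set $n_m=\min(N,\lfloor B_{\rm left}/P_m\rfloor)$.

\paragraph{Panel rule.} This rule combines the price lottery of \citet{agn} with random sampling \citep{ghw,rz}. For $r>0$ let $P=r(e-e^{\xi})$ with $\xi$ uniform on $[0,1]$, and put $Q_r(c)=\mathbb E[P\,\mathbf 1(P\ge c)]$. A public draw places each agent in a panel $A$ independently with probability $\eps$. Panel members have no references and are never hired. If $A$ is empty, nobody is hired. Otherwise let $\hat r$ solve
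\[
N\sum_{j\in A}Q_{\hat r}(b_j)=\eps(1-\eps)B .
\]
An agent $m\notin A$ has $\Gamma_m=A\cup\{1,\dots,m-1\}$ and $P_m=\hat r(e-e^{\xi_m})$, with independent uniform $\xi_m$. Set $n_m=N$ if $NP_m\le B_{\rm left}$, and $n_m=0$ otherwise.

\paragraph{Graph rule.} The references form a fixed graph without short directed cycles, which for $g=2$ is a tournament. Appendix~\ref{app:graph} supplies the graph, its density parameter $q$, and a number $K$. Order the agents by bid, breaking ties by index, and let $\mathrm{rk}_m(j)$ be the rank of $j$ within $\Gamma_m$. Let $j(m)$ be the last $j\in\Gamma_m$ such that
\begin{equation}
b_j\cdot\max\big(K,\ \mathrm{rk}_m(j)/q\big)\le(1-\eps)^2B/N .
\label{eq:graph}
\end{equation}
Agent $m$ is hired, for all $N$ rounds at price $b_{j(m)}$, exactly when $j(m)$ exists and $m$ precedes it.

\medskip
These rules need not rely on indifference. With a small probability, replace the outcome by an offer of one task to a random agent at a price uniform on $[0,B]$, executed if the agent's bid is at most that price. When the thresholds are below $B$, the proof of Lemma~\ref{lem:ref}, applied to the members who misreport, shows that one of them strictly loses.

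\subsection{The exact price of symmetry with homogeneous thresholds}

Our central result is a payment identity.

\begin{theorem}
\label{thm:rent}
Consider an unbiased, 2-rotation-proof mechanism. When all agents have threshold $T$ and bid honestly, let $\alg(T)$ be the number of tasks and $U(T)$ the total utility of the agents. Then
\[
U(T)-U(T')=\int_T^{T'}\alg(s)\,ds\qquad\text{for all }0\le T\le T' .
\]
In particular, $\int_0^\infty\alg(s)\,ds\le B$.
\end{theorem}

This is the identity of \citet{myerson} for one seller who owns all $M$ vehicles. It holds although only two agents can coordinate and all the others are identical competitors. The proof is in Appendix~\ref{app:rent}. Its idea is that competition can lower the rent only if an agent's allocation drops sharply as its bid passes those of its rivals. We show that under rotation-proofness such a drop survives when the rivals are moved, one at a time, to nearby grid points. The drop therefore cannot follow the rivals' bids, and it is absent at almost every threshold.

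\begin{theorem}
\label{thm:hom}
In the homogeneous setting the following hold.
\begin{enumerate}
\item[(a)] Let $k\in\{1,\dots,MN\}$. On profiles with $\opt\ge k$, the best guarantee of an unbiased 2-rotation-proof mechanism, with or without a public draw, is exactly
\[
\frac{1}{1+H_{MN}-H_k}.
\]
It is attained by an unbiased rotation-proof mechanism. For $k=1$ it equals $1/H_{MN}$.
\item[(b)] The leader rule is deterministic and rotation-proof. Its regret is at most $N-1$, and its guarantee is at least $1-1/M$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hom}. For an unbiased mechanism on homogeneous profiles, resisting two agents thus costs exactly as much as resisting all of them. Table~\ref{tab} evaluates the bounds, with the first two rows at the sizes used in the experiments of \citet{xu}.

\begin{table}[ht]
\centering
\begin{tabular}{rrcc}
\toprule
$M$&$N$&Best unbiased guarantee, $1/H_{MN}$&Leader rule, at least $1-1/M$\\
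\midrule
5&5&26.2\%&80\%\\
50&6&15.9\%&98\%\\
5000&6&9.2\%&99.98\%\\
\bottomrule
\end{tabular}
\caption{Worst-case fractions of $\opt$ for homogeneous thresholds, computed from Theorem~\ref{thm:hom}.}
\label{tab}
\end{table}

The coin is essential in Theorem~\ref{thm:rent}. Let $M\ge5$, and let $\opt(t)$ be the optimum when all thresholds equal $t$. If at least $M-2$ of an agent's rivals bid the same value $t$, offer it $\opt(t)/M$ expected tasks at price $t$. Execute the offer if it bids less than $t$, or if all $M$ bids equal $t$. This unbiased, truthful mechanism has zero regret on homogeneous profiles. Within a pair, one member can improve the other's offer only by bidding $t$ while some outsider does not, and then it earns nothing itself. So no deterministic deviation benefits both.

\subsection{Heterogeneous thresholds}

We now allow arbitrary profiles, starting with the negative results.

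\subsubsection{Limits of unbiased and partly biased mechanisms}

\begin{theorem}
\label{thm:hetneg}
On the class of all profiles the following hold.
\begin{enumerate}
\item[(a)] With a public draw, the best guarantee of an unbiased $g$-rotation-proof mechanism lies between $1/(2H_{MN})$ and $1/H_{MN}$, for every $g\ge2$.
\item[(b)] If a 2-rotation-proof mechanism without a public draw is symmetric under all permutations of some $n\ge2$ agents, its guarantee is at most $1/H_{nN}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hetneg}. By part (b), a bounded number of fixed priority classes is not enough bias for a constant guarantee.

\subsubsection{Reference mechanisms in large markets}

\begin{theorem}
\label{thm:hetpos}
Let $\eps\in(0,1/4]$.
\begin{enumerate}
\item[(a)] The panel rule, which uses a public draw, is rotation-proof. On every profile with $\opt\ge N\eps^{-4}$ it collects $\alg\ge(1-1/e-10\eps)\opt$.
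\item[(b)] Let $\tau_2=1$, and let $\tau_g=M^{g/(g+1)}$ for $g\ge3$. For every $g\ge2$ there is a graph rule that is deterministic, $g$-rotation-proof and within budget, and that on every profile collects
\[
\alg\ \ge\ \Big(\frac12-2\eps\Big)\opt-C\eps^{-3}N\tau_g\ln M ,
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hetpos}. The constant in (a) matches the bound of \citet{agn}, who show that no truthful mechanism, even a randomized one, beats $1-1/e$ in large markets. Part (b) shows that the advantage of bias does not depend on a public draw. Fix $g$ and $0<\gamma<1/(g+1)$, and consider profiles with $\opt\ge NM^{1-\gamma}$ as $M\to\infty$. The graph rule guarantees $1/2-o(1)$. By Theorem~\ref{thm:hom}(a), every unbiased $g$-rotation-proof mechanism guarantees only $O(1/\log M)$.

\section{Discussion}
\label{sec:disc}

\citet{xu} found bias useful against collusion. When tasks are costly and pairs can take turns, we find that a constant guarantee requires it. The bias must also be known before cartels form. Secretly shuffling the agents' names makes a mechanism unbiased without changing its performance on homogeneous profiles. By Theorem~\ref{thm:hom}, the shuffled leader rule can therefore be manipulated by a pair whenever $M\ge3$.

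Our negative results use exact incentives and a continuum of thresholds. They do not say how much the manipulating pair gains, and a quantitative version would be valuable. We also do not know whether, without a public draw, a mechanism can resist coalitions of every size and keep a constant guarantee on the profiles of Theorem~\ref{thm:hetpos}(a).

\appendix

\section{Proof of Theorem~\ref{thm:rent}}
\label{app:rent}

Divide tasks and payments by $N$. By symmetry, an agent's outcome depends only on its bid $s$ and on the multiset $Z$ of the other bids. Write $x(s;Z)\in[0,1]$ for its allocation and $V(s;Z)$ for its utility when $s$ is its threshold. We use $+$ for the union of multisets. Truthfulness says
\begin{equation}
V(s;Z)\ge V(r;Z)+(r-s)\,x(r;Z).
\label{eq:ic}
\end{equation}
Hence $V(\cdot;Z)$ is convex with subgradient $-x(\cdot;Z)$, and $x(\cdot;Z)$ is nonincreasing. Exchanging $r$ and $s$ in \eqref{eq:ic} bounds the loss from a false bid:
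\begin{equation}
V(s;Z)-\big[V(r;Z)+(r-s)\,x(r;Z)\big]\le|r-s|\cdot|x(r;Z)-x(s;Z)| .
\label{eq:loss}
\end{equation}

\subsection{Two agents against a fixed background}

Fix a multiset $Z$ of $M-2$ bids. Define $f(s,t)=V(s;Z+t)$ and $x(s,t)=x(s;Z+t)$, and let
\[
\ell_{r,t}(s)=f(r,t)+(r-s)\,x(r,t),\qquad F(s)=\sup_t f(s,t),\qquad D(s)=f(s,s).
\]
Thus $\ell_{r,t}(s)$ is the utility of an agent of threshold $s$ who bids $r$ while its partner bids $t$. The line $\ell_{r,t}$ supports $f(\cdot,t)$ at $r$. The function $F$ is finite by \eqref{eq:feas}.

Two agents of threshold $s$ can toss a fair coin between the bids $(r,t)$ and $(t,r)$. Therefore
\begin{equation}
2D(s)\ge\ell_{r,t}(s)+\ell_{t,r}(s).
\label{eq:coin}
\end{equation}
Taking $r=t$ gives $D=\max_t\ell_{t,t}$. So $D$ and $F$ are both convex with slopes in $[-1,0]$, and $D\le F$. The measure $\mu=F''+D''$ on $(0,\infty)$ has total mass at most $2$.

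The first lemma says that an agent who can be helped by its partner has no local influence on that partner. It is a nonsmooth relative of the acyclicity of influence found by \citet{ss}.

\begin{lemma}
\label{lem:infl}
If $f(\cdot,s)<F$ on an interval $J$, then $f(s,\cdot)$ is constant on $J$.
\end{lemma}
\begin{proof}
We may assume that $J$ is compact. By continuity, $F-f(\cdot,s)>\gamma$ on $J$ for some $\gamma>0$. Put $\Lambda=F(s)+s+1$. Let $t,t'\in J$, and let agents $i$ and $j$ have thresholds $s$ and $t$. Consider two deviations.

In the first, only $i$ misreports, with a bid $r$ such that $f(t,r)>f(t,s)+\gamma$. Then $j$ gains more than $\gamma$. Agent $i$ loses less than $\Lambda$, because its utility is never below $-s$.

In the second, only $j$ misreports, with the bid $t'$. Then $i$ gains $\Delta=f(s,t')-f(s,t)$. By \eqref{eq:loss}, $j$ loses at most $\omega=|t-t'|\,|x(t,s)-x(t',s)|$.

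If $\Delta>\Lambda\omega/\gamma$, mixing the two deviations in the ratio $\Delta:\Lambda$ makes both agents strictly better off. Hence $\Delta\le\Lambda\omega/\gamma$, and exchanging $t$ and $t'$ gives $|\Delta|\le\Lambda\omega/\gamma$. Now cut any $[a,b]\subseteq J$ into $n$ equal pieces and sum. Since $x(\cdot,s)$ is monotone with values in $[0,1]$, we obtain $|f(s,a)-f(s,b)|\le\Lambda(b-a)/(\gamma n)$. Let $n\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:rect}
Let $I\ni s_0$ and $J\ni t_0$ be intervals with $f(\cdot,t_0)<F$ on $I$ and $f(\cdot,s_0)<F$ on $J$. Then $f(s,t)=f(s,t_0)$ and $f(t,s)=f(t,s_0)$ for all $s\in I$ and $t\in J$.
\end{lemma}
\begin{proof}
We may assume that $I$ is compact, so that $F-f(\cdot,t_0)>\gamma>0$ on $I$. Call $s\in I$ good if $f(\cdot,s)=f(\cdot,s_0)$ on $J$. If $s$ is good, Lemma~\ref{lem:infl} gives $f(s,t)=f(s,t_0)<F(s)-\gamma$ for every $t\in J$. The function $F-f(\cdot,t)$ is 1-Lipschitz, so it is positive on $I\cap[s-\gamma,s+\gamma]$. By Lemma~\ref{lem:infl} again, $f(t,\cdot)$ is constant there. So every point of $I$ within distance $\gamma$ of a good point is good. Since $s_0$ is good, all of $I$ is good, and both identities follow.
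\end{proof}

The next lemma moves the partner away from a drop in the allocation while keeping part of the drop in place.

\begin{lemma}
\label{lem:move}
For all $\kappa,\theta\in(0,1]$ there is $\eta_0>0$, depending only on $\kappa$ and $\theta$, such that the following holds for $0<\eta\le\eta_0$. Let $z>3\delta>0$ and $|u-z|\le\eta\delta$. Suppose that
\[
\mu\{r:\eta\delta\le|r-z|\le3\delta\}\le\eta\qquad\text{and}\qquad x(z-\eta\delta,u)-x(z+\eta\delta,u)\ge7\kappa .
\]
Then for any $L\in[z-2\delta,z-\delta]$ and $R\in[z+\delta,z+2\delta]$, some $y\in\{L,R\}$ satisfies
\[
x(z-\theta\delta,y)-x(z+\theta\delta,y)\ge\kappa .
\]
\end{lemma}
\begin{proof}
Shift thresholds and utilities by constants and divide both by $\delta$, so that $z=0$, $\delta=1$ and $D(0)=0$. This preserves \eqref{eq:ic}, \eqref{eq:coin} and Lemma~\ref{lem:rect}. Assume $\eta<\theta/2$. Constants in $O(\eta)$ depend only on $\theta$.

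By the hypothesis on $\mu$, the slopes of $F$ and of $D$ vary by at most $\eta$ on $[\eta,3]$ and on $[-3,-\eta]$. This has two consequences. First, there are numbers $d^+,d^-$ with $D(r)=-d^+r+O(\eta)$ on $[0,3]$ and $D(r)=-d^-r+O(\eta)$ on $[-3,0]$. Second, we have the following touching property.
\begin{quote}
If a convex function $h\le F$ equals $F$ at a point of $[\eta,2]$, then $h=F+O(\eta)$ on $[0,3]$. The same holds with $[-2,-\eta]$ and $[-3,0]$.
\end{quote}
Indeed, a line supporting $h$ at that point also supports $F$, and so stays within $O(\eta)$ of $F$ on that side.

\medskip\noindent\textbf{Step 1: the effect of the bids $L$ and $R$.} We claim that $f(\cdot,R)=D+O(\eta)$ on $[0,1]$. If $f(\cdot,R)<F$ on $[\eta,R]$, then Lemma~\ref{lem:rect} with $s_0=t_0=R$ gives $f(\cdot,R)=D$ on $[\eta,R]$, and the claim follows by Lipschitz continuity. Otherwise let $a$ be the largest point of $[\eta,R]$ with $f(a,R)=F(a)$. Then $D(a)=f(a,R)$. This is trivial if $a=R$, and otherwise it follows from Lemma~\ref{lem:rect} on $(a,R]$ and continuity. Both $D$ and $f(\cdot,R)$ thus touch $F$ at $a$, and the touching property gives the claim. In the same way, $f(\cdot,L)=D+O(\eta)$ on $[-1,0]$. In particular, $f(0,L)$ and $f(0,R)$ are $O(\eta)$.

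Suppose now that the conclusion fails, so that $x(\cdot,L)$ and $x(\cdot,R)$ each vary by less than $\kappa$ on $[-\theta,\theta]$. By the claim, the mean of $x(\cdot,R)$ on $[0,\theta]$ is $d^++O(\eta)$, and the mean of $x(\cdot,L)$ on $[-\theta,0]$ is $d^-+O(\eta)$. Hence for $|r|\le\theta$,
\begin{equation}
x(r,R)\le d^++\kappa+O(\eta),\qquad x(r,L)\ge d^--\kappa-O(\eta).
\label{eq:slopes}
\end{equation}

\noindent\textbf{Step 2: the two slopes are far apart.} Since $f(u,u)=D(u)=O(\eta)$, we have $f(\pm\eta,u)=O(\eta)$. By \eqref{eq:coin}, \eqref{eq:ic} and \eqref{eq:slopes},
\begin{align*}
2D(R)&\ge f(R,u)+\ell_{u,R}(R)\ge\ell_{\eta,u}(R)+\ell_{u,R}(R)\ge-R\,\big(x(\eta,u)+d^++\kappa\big)-O(\eta),\\
2D(L)&\ge f(L,u)+\ell_{u,L}(L)\ge\ell_{-\eta,u}(L)+\ell_{u,L}(L)\ge|L|\,\big(x(-\eta,u)+d^--\kappa\big)-O(\eta).
\end{align*}
The left sides are $-2Rd^++O(\eta)$ and $2|L|d^-+O(\eta)$. So $d^+\le x(\eta,u)+\kappa+O(\eta)$ and $d^-\ge x(-\eta,u)-\kappa-O(\eta)$, whence $d^--d^+\ge5\kappa-O(\eta)$. By \eqref{eq:slopes}, $x(\cdot,L)-x(\cdot,R)\ge3\kappa-O(\eta)$ on $[-\theta,\theta]$. Integrating from $0$ gives, for $0\le r\le\theta$,
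\begin{equation}
f(r,R)-f(r,L)\ge3\kappa r-O(\eta),\qquad f(-r,L)-f(-r,R)\ge3\kappa r-O(\eta).
\label{eq:gap}
\end{equation}

\noindent\textbf{Step 3: a profitable exchange of bids.} Let $\eta$ be small. By \eqref{eq:gap}, $F(-\theta)-f(-\theta,R)\ge2\kappa\theta$. The touching property then forces $f(\cdot,R)<F$ on $I=[-2,-\eta]$. Likewise $f(\cdot,L)<F$ on $J=[\eta,2]$. Put $s=-\theta/2$ and $t=\theta/2$. Lemma~\ref{lem:rect} with $s_0=L$ and $t_0=R$ gives $f(\cdot,t)=f(\cdot,R)$ on $I$ and $f(\cdot,s)=f(\cdot,L)$ on $J$.

Since $s$ and $t$ are interior to $I$ and $J$, the line $\ell_{s,t}$ supports $f(\cdot,R)$ at $s$, and $\ell_{t,s}$ supports $f(\cdot,L)$ at $t$. The slopes of each of these two functions vary by less than $\kappa$ on $(-\theta,\theta)$, and $t-s=\theta$. Using \eqref{eq:gap} with $r=\theta/2$, we get
\begin{align*}
\ell_{s,t}(t)&\ge f(t,R)-\kappa\theta\ge f(t,L)+\kappa\theta/2-O(\eta)>f(t,s),\\
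\ell_{t,s}(s)&\ge f(s,L)-\kappa\theta\ge f(s,R)+\kappa\theta/2-O(\eta)>f(s,t).
\end{align*}
So two agents with thresholds $s$ and $t$ both gain by exchanging their bids, a contradiction.
\end{proof}

\subsection{Sharp drops near the rivals' bids are rare}

Let $0\le m\le M-1$, and let $Z$ be a multiset of $M-1-m$ bids. Let $E_m(Z,\kappa,\sigma)$ be the set of $z\ge\sigma$ for which some multiset $Y$ of $m$ bids in $[z-\sigma,z+\sigma]$ satisfies
\[
x(z-\sigma;Z+Y)-x(z+\sigma;Z+Y)\ge\kappa .
\]
For sets of reals, $|\cdot|$ denotes outer Lebesgue measure.

\begin{lemma}
\label{lem:rare}
For every $m\le M-1$ and $\kappa,\eps\in(0,1]$ there is $\theta\in(0,\eps]$ such that $|J\cap E_m(Z,\kappa,\theta\lambda)|\le\eps\lambda$ for every $Z$ and every interval $J\subset[0,\infty)$ of finite length $\lambda>0$.
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=0$, the integral of $x(z-\sigma;Z)-x(z+\sigma;Z)$ over $z\ge\sigma$ is at most $2\sigma$. So $|E_0(Z,\kappa,\sigma)|\le2\sigma/\kappa$, and $\theta=\eps\kappa/2$ works.

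For $m\ge1$, let $\theta'$ be given by the induction hypothesis for $(m-1,\kappa/7,\eps/8)$. Choose an integer $n\ge6/\eps$ so large that $\eta=4/n$ is at most $\theta'$ and at most the $\eta_0$ of Lemma~\ref{lem:move} for $(\kappa/7,\theta')$. Put $\theta=\eta n^{-n}$, and put $\delta_i=\lambda n^{-i}$ for $i=1,\dots,n$.

For each $i$, cut $J$ into cells $C=[c,c+\delta_i]$, and set $L_C=c-\delta_i$ and $R_C=c+2\delta_i$. Define
\[
A_i=\bigcup_{C:\,L_C\ge0}\ \ \bigcup_{y\in\{L_C,R_C\}}C\cap E_{m-1}(Z+y,\kappa/7,\theta'\delta_i).
\]
The induction hypothesis, applied in each cell, gives $|A_i|\le\eps\lambda/4$.

Take $z\in J\cap E_m(Z,\kappa,\theta\lambda)$ with $z>3\delta_1$, and write its witness as $Y=Y'+u$. Let $\mu$ be the measure defined above for the background $Z+Y'$. The $n$ sets $\{r:\eta\delta_i\le|r-z|\le3\delta_i\}$ are disjoint, so at most $2/\eta=n/2$ of them have $\mu$-mass above $\eta$. For each remaining $i$, Lemma~\ref{lem:move} applies with $\delta=\delta_i$ and the points $L_C,R_C$ of a cell containing $z$, because $\theta\lambda\le\eta\delta_i$. Since $Y'$ lies within $\theta\lambda\le\theta'\delta_i$ of $z$, its conclusion says that $z\in A_i$.

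Every such $z$ therefore lies in at least half of the sets $A_i$. Replace the $A_i$ by measurable supersets of the same measure and apply Markov's inequality. It shows that these $z$ have outer measure at most $\eps\lambda/2$. The points $z\le3\delta_1$ contribute at most $3\lambda/n\le\eps\lambda/2$.
\end{proof}

\subsection{Moving all the agents}

Let $W(z)$ and $X(z)$ be an agent's utility and allocation when all thresholds and bids equal $z$. Fix $r,z\ge0$. Let $V_k$ and $x_k$ be an agent's utility and allocation functions when $k$ of its rivals bid $r$ and the other $M-1-k$ bid $z$.

Let $1\le k\le M-1$. Two agents of threshold $r$, facing $k-1$ further bids equal to $r$ and the rest equal to $z$, must not gain by both bidding $z$. Together with \eqref{eq:loss}, this gives
\[
V_k(r)\ge V_{k-1}(z)+(z-r)\,x_{k-1}(z)\ge V_{k-1}(r)-|r-z|\,|x_{k-1}(r)-x_{k-1}(z)| .
\]
Also $V_{M-1}(r)=W(r)$, and $V_0(r)\ge W(z)+(z-r)X(z)$ by \eqref{eq:ic}. Summing over $k$,
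\begin{equation}
W(r)\ge W(z)+(z-r)X(z)-|r-z|\sum_{k=0}^{M-2}|x_k(r)-x_k(z)| .
\label{eq:chain}
\end{equation}
Since $r$ and $z$ are arbitrary, $W$ is $M$-Lipschitz.

Fix $J=[0,\lambda]$. Lemma~\ref{lem:rare} gives numbers $\sigma_j\to0$ with $|J\cap E_{M-1}(\emptyset,2^{-j},\sigma_j)|\le2^{-j}\lambda$. By the Borel--Cantelli lemma, almost every $z\in J$ lies in only finitely many of these sets. Take such a $z>0$ at which $W$ is differentiable. For $r=z\pm\sigma_j$ and large $j$, the sum in \eqref{eq:chain} is at most $M2^{-j}$. Using both signs, we conclude that $W'(z)=-X(z)$.

Thus $X=-W'$ almost everywhere, and in particular $X$ is measurable. Integrating and multiplying by $MN$ proves the identity. The last assertion of the theorem follows because $U(0)\le B$ and $U\ge0$ by \eqref{eq:feas}. \qed

\section{Proof of Theorem~\ref{thm:hom}}
\label{app:hom}

\textbf{Part (a).} Given Theorem~\ref{thm:rent}, the upper bound is the single-seller calculation of \citet{cc}. At common threshold $T$, the optimum $\opt(T)$ is the number of $j\in\{1,\dots,MN\}$ with $T\le B/j$. Put $h=1+H_{MN}-H_k$. A guarantee $\rho$ implies
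\[
B\ge\int_0^{B/k}\alg(T)\,dT\ge\rho\sum_{j=1}^{MN}\min\Big(\frac Bj,\frac Bk\Big)=\rho hB .
\]
The first inequality survives averaging over a public draw.

To attain $1/h$, secretly choose $j=k$ with probability $1/h$, and each $j\in\{k+1,\dots,MN\}$ with probability $1/(jh)$. Select $j$ of the $MN$ agent--round pairs uniformly at random. Buy at price $B/j$ each selected task whose agent bids at most $B/j$. This mechanism is unbiased. It is rotation-proof because the offers depend on no bids. If $\opt(T)\ge k$, it collects $k/h+(\opt(T)-k)/h=\opt(T)/h$ tasks.

\medskip\noindent\textbf{Part (b).} Rotation-proofness follows from Lemma~\ref{lem:ref}. If $T\le B/(MN)$, all $MN$ tasks are bought. Otherwise $\opt=\lfloor B/T\rfloor\le MN-1$. Agent 1 is then not hired, and the others perform $\min((M-1)N,\opt)$ tasks at price $T$. Both bounds follow. \qed

\section{Proof of Theorem~\ref{thm:hetneg}}
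\label{app:hetneg}

\textbf{Part (a).} The upper bound follows from Theorem~\ref{thm:hom}(a). For the lower bound, publicly draw $j\in\{1,\dots,MN\}$ with probability $1/(jH_{MN})$. Among the tasks of agents who bid at most $B/j$, buy $j$ uniformly at random at price $B/j$, or all of them if there are fewer.

An agent with threshold at least $B/j$ cannot gain. A profitable coalition would thus consist of agents with lower thresholds, and each would need more tasks in expectation. If $a\ge1$ members and $a_0$ outsiders bid at most $B/j$, the members receive $a\min(N,j/(a+a_0))$ tasks in total. This is nondecreasing in $a$, so honest bidding maximizes it. Each drawn mechanism is therefore rotation-proof.

For $j\le(\opt+1)/2$, the $j$th cheapest task costs at most $B/(\opt-j+1)\le B/j$, so $j$ tasks are bought. There are at least $\opt/2$ such $j$, and each contributes $1/H_{MN}$ to $\alg$.

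\medskip\noindent\textbf{Part (b).} Give the other agents threshold $T'>B$. By \eqref{eq:feas} they perform at most $B/T'$ tasks in expectation. Theorem~\ref{thm:rent} applies to the mechanism faced by the $n$ symmetric agents. Integrating over their common threshold $T\in[0,B]$ shows that a guarantee $\rho$ satisfies $\rho H_{nN}B\le B+B^2/T'$. Let $T'\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:hetpos}}
\label{app:hetpos}

In both parts the incentive claim follows from Lemma~\ref{lem:ref}.

\subsection{The panel rule}

Let $y_r(c)=\Pr(P\ge c)$. It equals $\ln(e-c/r)$ for $c\le(e-1)r$ and $0$ otherwise. Direct integration gives the identity behind the analysis of \citet{agn}:
\begin{equation}
e\,r\,y_r(c)=Q_r(c)+\max\big((e-1)r-c,\,0\big).
\label{eq:agn}
\end{equation}
We have $Q_r(c)\le r$, and $Q_r(c)\ge Q_r(r)=r(e\ln(e-1)-e+2)>3r/4$ for $c\le r$. As a function of $r$, $Q_r(c)$ is continuous, unbounded, and strictly increasing where positive. Hence $\hat r$ is well defined.

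Write $\Phi_A(r)=N\sum_{m\in A}Q_r(T^*_m)$, and write $\Phi(r)$ for the same sum over all agents. Define $r_-<r_+$ by $\Phi(r_-)=(1-2\eps)B$ and $\Phi(r_+)=B$. At least half of the tasks in an optimal purchase cost at most $2B/\opt$, and they belong to at least $\opt/(2N)$ agents. Therefore $\Phi(3B/\opt)>9B/8$, and
\[
Nr_+\le3NB/\opt\le3\eps^4B .
\]
We now apply Chebyshev's inequality to three events.

\medskip\noindent\textbf{The estimate.} The variables $\Phi_A(r_\pm)$ have means $\eps\Phi(r_\pm)$ and variances at most $\eps Nr_+B\le3\eps^5B^2$. With probability at least $1-6\eps$, both are within $\eps^2B$ of their means. In that case $A$ is nonempty and $r_-\le\hat r\le r_+$.

\medskip\noindent\textbf{The budget.} Condition on such a panel. The cost of hiring every $m\notin A$ with $T_m^*\le P_m$ has mean at most $B-\eps(1-\eps)B$ and variance at most $(e-1)Nr_+B\le6\eps^4B^2$. It exceeds $B$ with probability at most $6\eps^2/(1-\eps)^2\le3\eps$. When it does not, all these agents are hired.

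\medskip\noindent\textbf{The supply.} Let agent $m$ perform $a_m\le N$ tasks in an optimal purchase. By \eqref{eq:agn},
\[
e\,r_-N\sum_m y_{r_-}(T_m^*)\ge(1-2\eps)\Big[B+\sum_m a_m\big((e-1)r_--T_m^*\big)\Big]\ge(1-2\eps)(e-1)\,r_-\,\opt .
\]
Let $G$ count the agents $m\notin A$ with $T^*_m\le r_-(e-e^{\xi_m})$. It is a sum of independent indicators, and
\[
\mathbb EG\ge(1-\eps)(1-2\eps)(1-1/e)\,\opt/N\ge\eps^{-4}/5 .
\]
So $G\ge(1-\eps)\mathbb EG$, except with probability at most $5\eps^2\le2\eps$.

\medskip
With probability at least $1-11\eps$ all three events occur, and then at least $G$ agents are hired for $N$ rounds. Hence $\alg\ge(1-11\eps)(1-4\eps)(1-1/e)\opt\ge(1-1/e-10\eps)\opt$. \qed

\subsection{The graph rule}
\label{app:graph}

Let $q=1/2$ if $g=2$, and let $q=1/\tau_g$ otherwise. Put $k_0=\lceil60\ln M/(\eps^2q)\rceil$ and $K=3k_0/\eps$. Call agent $m$ \emph{exceptional} for a set $X$ of agents if $|\Gamma_m\cap X|$ differs from $q|X|$ by more than $\eps q|X|$. The next lemma uses the counting argument familiar from two-source extractors \citep{cg}.

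\begin{lemma}
There is a graph with no directed cycle of length at most $g$ in which every set $X$ with $|X|\ge k_0$ has at most $3k_0$ exceptional agents.
\end{lemma}
\begin{proof}
If $k_0>M$, any acyclic graph works. So assume $k_0\le M$, which implies $Mq\ge2$. For $g=2$ take a uniformly random tournament. For $g\ge3$ include each arc independently with probability $q$.

Fix sets $S$ and $X$ with $|S|=k_0$ and $|X|=n\ge k_0$. The number of arcs from $X$ to $S$ is a sum of independent variables in $[0,1]$, where in a tournament we group opposite arcs together. Its mean lies in $[qk_0(n-1),\,qk_0n]$, and $n\ge2/\eps$. By the Chernoff bound, it differs from $qk_0n$ by more than $\eps qk_0n$ with probability at most $2\exp(-\eps^2qk_0n/12)\le2M^{-5n}$. There are at most $M^{2n}$ such pairs of sets for each $n$. So with probability at least $5/7$, no pair deviates this much. Then each $X$ has fewer than $k_0$ exceptional agents in each direction. A tournament has no cycle of length two, so this settles $g=2$.

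For $g\ge3$, the expected number of cycles of length at most $g$ is at most $\sum_{l=2}^g(Mq)^l/l\le(Mq)^g=\tau_g$. With probability at least $1/2$ there are at most $2\tau_g\le k_0$ of them. Take a graph with both properties, choose a vertex on each short cycle, and delete its incoming arcs. This adds at most $k_0$ exceptional agents for any $X$.
\end{proof}

Use this graph, and scale money so that $B=N$. Write $b_{(1)}\le\dots\le b_{(M)}$ for the ordered bids.

\medskip\noindent\textbf{The budget.} Let $k^+$ be the largest $k$ with $b_{(k)}\max(K,k)\le1-\eps$, or $0$ if there is none. Consider first the hired agents $m$ for which $j(m)$ is among the first $k^+$ agents. They are themselves among the first $k^+$, and each is paid at most $b_{(k^+)}$. Together they cost at most $1-\eps$ per round.

Let $m$ be any other hired agent, and let $X$ be the set of the first $k^++1$ agents. Then $b_{j(m)}>(1-\eps)/\max(K,|X|)$ and $\mathrm{rk}_m(j(m))\ge|\Gamma_m\cap X|$. So \eqref{eq:graph} gives
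\[
\max\big(K,\,|\Gamma_m\cap X|/q\big)<(1-\eps)\max(K,|X|).
\]
Hence $|X|>K$, and $m$ is exceptional for $X$. There are at most $3k_0$ such agents, and by \eqref{eq:graph} each is paid at most $1/K$. Together they cost at most $\eps$ per round. The budget therefore holds for all bids.

\medskip\noindent\textbf{The number of tasks.} Let the bids be honest. Let $k^\circ$ be the largest $k$ with $kb_{(k)}\le1$, or $0$ if there is none. Every agent after the first $k^\circ$ costs more than $1/(k^\circ+1)$ per task, so $\opt\le N(2k^\circ+1)$. Put $k=\lfloor(1-3\eps)k^\circ\rfloor$. We claim that at least $k-K$ agents are hired, and we may assume $k>K$.

Let $X$ be the set of the first $k$ agents, and let $X'$ be the last $k_0$ of them. Take $m\in X\setminus X'$ that is exceptional for neither set. It has a reference $j\in X'$, with $\mathrm{rk}_m(j)\le(1+\eps)qk$ and $b_j\le1/k^\circ$. For this $j$, the left side of \eqref{eq:graph} is at most $(1+\eps)(1-3\eps)\le(1-\eps)^2$. Since $m$ precedes $j$, it is hired. There are at least $k-7k_0\ge k-K$ such agents, which proves the claim. Consequently
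\[
\alg\ge N(k-K)\ge(1-3\eps)\,\opt/2-N(K+2),
\]
and $K+2=O(\eps^{-3}\tau_g\ln M)$. \qed

\end{document}
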